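# The Number of Target Updates in Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear function approximation can be stabilized by a ridge penalty $\eta$ and a periodically updated target parameter. Existing guarantees assume that the resulting iteration contracts. We determine what any choice of targets can achieve without this assumption. Suppose that the features are normalized, a solution of bounded norm exists, and $\gamma^2/(4\eta)>1$ is not an integer, where $\gamma$ is the discount factor. Then solving the regularized projected Bellman equation to residual $\epsilon$ takes
$$\Theta\big(\epsilon^{-\lfloor\gamma^2/(4\eta)\rfloor}\big)$$
target updates in the worst case. The constants do not depend on the numbers of features, states or actions. The upper bound has a model-free version that uses $\tilde O(\epsilon^{-2})$ i.i.d. or Markovian observations for every fixed $\eta>0$. Under the exponential time hypothesis, an exponent of order $1/\eta$ in the running time is necessary even when the model is known.

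## 1 Introduction

Q-learning (Watkins & Dayan, 1992) and its version with a frozen target (Mnih et al., 2015) underlie much of modern reinforcement learning. With off-policy data, however, even linear function approximation can make them diverge (Baird, 1995). One remedy is to add a ridge penalty with coefficient $\eta$. The goal then becomes solving the regularized projected Bellman equation (RP-BE).

Yang, Lim and Lee (2026) solve this equation by periodic regularized Q-learning (PRQ). Its inner loop performs ridge regression against a frozen target, and its outer loop replaces the target. Their analysis requires $\gamma\|\Gamma_\eta\|_\infty<1$, where $\Gamma_\eta$ is the regularized projection, and they verify this condition for $\eta>2$. Up to a logarithm, PRQ then needs $O(H)$ target updates, with $H=(1-\gamma\|\Gamma_\eta\|_\infty)^{-1}$.

A large penalty can bias the solution severely (Manek & Kolter, 2022), and the experiments of Yang et al. use $\eta=0.01$. It is therefore natural to ask whether a better outer loop could retain their guarantee at small $\eta$, assuming only that the RP-BE has a well-conditioned solution.

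We show that the answer is governed by
$$\nu:=\frac{\gamma^2}{4\eta},\qquad k_*:=\lfloor\nu\rfloor .$$
A penalty too weak to give a contraction still confines the approximate solutions to a set of dimension $k_*$. This set can be searched, and in the worst case it must be. In particular, the rate $O(H)$ is attainable without contraction for every $\eta>\gamma^2/8$, and for no $\eta<\gamma^2/8$.

### 1.1 Related works

**Regularized methods and Bellman equation.** Projected Bellman equations need not have solutions (de Farias & Van Roy, 2000). Zhang et al. (2021) obtain convergence from a ridge penalty, a target network and projections. Lim and Lee (2024) prove that the RP-BE has a unique solution when $\gamma\|\Gamma_\eta\|_\infty<1$, and Lim and Lee (2025) give a row-dominance condition. Lee and Lim (2026) replace one-step norm bounds by a joint spectral radius condition. All of these guarantees require a stability condition. Ours does not.

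**Target-based update.** Lee and He (2020) and Weissmann et al. (2026) analyze target schedules in the tabular case. Chen et al. (2023) combine targets with truncation and reach a bounded set. Lee (2026) proves exact convergence of periodic and soft updates under spectral conditions. We know of no earlier lower bound for the RP-BE that applies to every rule for choosing targets.

**Complexity of fixed points.** For general Lipschitz equations, the exponent of $1/\epsilon$ grows with the dimension (Sikorski, 1984; Hirsch et al., 1989). Here it depends on the penalty instead. The hardness results of Kane et al. (2023) concern a different task, finding a good policy when the optimal value is linear.

Several techniques below are borrowed. Branch and bound for Lipschitz problems goes back to Piyavskii (1972), and we count its cost as Munos (2011) does. Trace bounds and the elimination of weak modes are classical for dissipative systems (Constantin & Foias, 1985). Grouping points by subgradients is familiar from convex analysis (e.g., Alberti et al., 1992). The hiding argument and the median estimator follow Nemirovski and Yudin (1983). Our clique reduction is similar in spirit to that of Froese et al. (2025) for ReLU networks.

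### 1.2 Contributions

1. We prove that the approximate solutions of the RP-BE have covering dimension at most $k_*$, uniformly in the number of features (Proposition 3.2 and Corollary 3.3).
2. For non-integer $\nu>1$, we determine the number of target updates up to constants. It is $\Theta(\epsilon^{-k_*})$ for residual $\epsilon$, and $\Theta(H^{k_*})$ for locating a solution with condition number $H$ (Theorems 5.1 and 5.2).
3. We give a model-free algorithm for every $\eta>0$ (Theorem 5.4). We also show that an exponent of order $1/\eta$ persists under stronger access to the model (Theorem 5.5).

## 2 Preliminaries and notations

**Markov decision process.** Consider finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition matrix $P$, a discount factor $\gamma\in(0,1)$, and rewards $|r(s,a,s')|\le R_{\max}$ with mean vector $R$. The sampling distribution on pairs is $d$, and $D=\operatorname{diag}(d)$. The law of the next state is $q(s')=\sum_{s,a}d(s,a)P(s'\mid s,a)$.

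**Notations.** The matrix $\Phi$ has rows $\phi(s,a)^\top$, where $\phi(s,a)\in\mathbb R^h$. Put
$$V_\theta(s)=\max_a\phi(s,a)^\top\theta,\quad \mathcal T\Phi\theta=R+\gamma PV_\theta,\quad \Sigma=\Phi^\top D\Phi,\quad M=\Sigma+\eta I .$$
The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_D$ and $\|\cdot\|_q$ are weighted Euclidean norms. We write $x^\pm=\max(\pm x,0)$ coordinatewise. **Constants in $O$, $\Omega$ and $\Theta$ depend only on $\gamma$ and $\eta$.**

**Assumption 2.1.** The matrix $\Phi$ has full column rank, $\|\Phi\|_\infty\le1$, $d>0$ and $\eta>0$.

This is the feature normalization of Yang et al. Our upper bounds use only its consequence $\|\phi(s,a)\|\le1$.

### 2.1 Regularized projected Bellman equation

For a target $\theta'$, the inner loop of PRQ approximates
$$G(\theta'):=\arg\min_\theta\Big\{\tfrac12\|\mathcal T\Phi\theta'-\Phi\theta\|_D^2+\tfrac\eta2\|\theta\|^2\Big\}=M^{-1}\Phi^\top D\,\mathcal T\Phi\theta' .$$
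At an observation $o=(s,a,s')$, it uses the stochastic gradient
$$g(\theta,\theta';o)=\big(\phi(s,a)^\top\theta-r(s,a,s')-\gamma V_{\theta'}(s')\big)\phi(s,a)+\eta\theta ,$$
whose mean is $M(\theta-G(\theta'))$.

With $\Gamma_\eta=\Phi M^{-1}\Phi^\top D$, the RP-BE is $\Phi\theta=\Gamma_\eta\mathcal T\Phi\theta$. Equivalently, $F(\theta):=\theta-G(\theta)=0$. Its residual is
$$\operatorname{res}(\theta):=\|\Phi\theta-\Gamma_\eta\mathcal T\Phi\theta\|_\infty\le\|F(\theta)\| .$$

For $H\ge1$, an instance is **$H$-conditioned** if it has a solution $\theta^*_\eta$ such that
$$\|\Phi(\theta-\theta_\eta^*)\|_\infty\le H\operatorname{res}(\theta)\quad\text{for all }\theta .$$
The solution is then unique. By the triangle inequality, $\gamma\|\Gamma_\eta\|_\infty<1$ implies this property with $H=(1-\gamma\|\Gamma_\eta\|_\infty)^{-1}$. Our errors are not squared, unlike those of Yang et al.

### 2.2 Target-update methods

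A **method with $t$ target updates** knows $\gamma,\eta,\Phi$ and $d$. It chooses at most $t$ targets $\theta'$, adaptively and possibly at random, and receives $G(\theta')$ for each. It then outputs any vector.

The inner loop is thus exact and free. The model includes regularized projected value iteration (RP-VI), which iterates $G$. It also includes the mean dynamics of PRQ with any periods, step sizes, soft updates or momentum.

## 3 Regularized projection operator

Call a subspace $E\subseteq\mathbb R^h$ **$\delta$-principal** if $v^\top\Sigma v\le(\eta\delta)^2\|v\|^2$ for all $v\perp E$. Since $\operatorname{tr}\Sigma\le1$, the leading eigenvectors of $\Sigma$ span such a subspace of dimension at most $(\eta\delta)^{-2}$. Write $v=v_E+v_\perp$ for the orthogonal decomposition.

**Lemma 3.1.** For all $x,y\in\mathbb R^h$ and every $\delta$-principal subspace,
$$\|G(y)-G(x)\|\le\sqrt\nu\,\|V_y-V_x\|_q\le\sqrt\nu\,\|\Phi(y-x)\|_\infty\le\sqrt\nu\,\|y-x\|,\tag{1}$$
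$$\|(G(y)-G(x))_\perp\|\le\delta\|y-x\|.\tag{2}$$

Hence RP-VI contracts when $\eta>\gamma^2/4$. The next result describes what remains true for smaller penalties.

**Proposition 3.2.** There are constants $N_0,C_0$, depending only on $\gamma$ and $\eta$, with the following property. For every instance, $\mathbb R^h$ can be partitioned into at most $N_0$ classes. Each class has an orthogonal projection $L$ of rank at most $k_*$ such that, for all $x,y$ in the class,
$$\|y-x\|\le C_0\big(\|L(y-x)\|+\|F(y)-F(x)\|\big).\tag{3}$$

The proof groups parameters by the first two moments of their greedy next-state features. Within a group, convexity of the maximum makes $V_\theta$ almost linear. The second-moment matrix has trace at most one, so at most $k_*$ of its eigenvalues reach $1/\nu$. By (1), $G$ contracts in the remaining directions.

**Corollary 3.3.** Let $\rho,\bar\rho>0$. Inside any ball of radius $\bar\rho$, the set $\{\|F\|\le\rho\}$ is a union of at most $N_0(1+2\bar\rho/\rho)^{k_*}$ sets of diameter at most $4C_0\rho$.

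The proofs are given in Appendix A.

## 4 Branching regularized projected value iteration

Algorithm 1 keeps several targets at a time. It subdivides a principal subspace and takes an ordinary RP-VI step on the complement. Corollary 3.3 limits how many targets survive. The algorithm never needs to compute the partition of Proposition 3.2.

> **Algorithm 1: Branching RP-VI**
>
> **Input:** $0<\epsilon\le B$, and a $\frac18$-principal subspace $E$ of dimension $m\le128/\eta^2$, with orthonormal coordinates.
>
> 1. Set $\rho_j=2\sqrt{m+1}\,B\,2^{-j}$ and $\chi=3+\sqrt\nu$. Let $J$ be the least integer with $\chi\rho_J\le\epsilon$.
> 2. Level $0$ has one node, with cube $[-B,B]^m\subseteq E$ and target $0$.
> 3. For $j=0,\dots,J$, and for each node of level $j$ with target $\theta$:
>    - Compute $\hat G(\theta)$ with $\|\hat G(\theta)-G(\theta)\|\le\rho_j/8$.
>    - Keep the node if $\|\theta\|\le B+\rho_j$ and $\|\theta-\hat G(\theta)\|\le(2+\sqrt\nu)\rho_j$.
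>    - If it is kept and $j<J$, split its cube into $2^m$ equal cubes. The cube with center $u$ becomes a node of level $j+1$ with target $u+\hat G(\theta)_\perp$.
> 4. Output any target kept at level $J$. If there is none, report that no solution has norm at most $B$.

## 5 Main theoretical result

We first count target updates, then turn to sampled observations, and finally allow stronger access to the model.

### 5.1 Outer loop complexity

**Theorem 5.1 (Upper bound).** Let $k_*\ge1$ and $0<\epsilon\le B$.

1. Algorithm 1 makes $O((B/\epsilon)^{k_*})$ target updates. It either returns $\theta$ with $\operatorname{res}(\theta)\le\epsilon$, or correctly reports that no solution has norm at most $B$.
2. Suppose the instance is $H$-conditioned and $\|\theta^*_\eta\|\le B$. With tolerance $\epsilon/H$, the algorithm makes $O(H^{k_*}\log(2B/\epsilon))$ target updates and returns $\theta$ with $\|\Phi(\theta-\theta^*_\eta)\|_\infty\le\epsilon$.

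**Theorem 5.2 (Lower bound).** Let $k$ be an integer with $1\le k<\nu$. Consider instances with $k+1$ features, rewards in $\{0,1\}$, and a unique solution, which has norm at most one. There are $\epsilon_0,H_0>0$, depending only on $\gamma$ and $\eta$, such that the following hold.

1. For $\epsilon\le\epsilon_0$, a method that achieves $\operatorname{res}(\theta)\le\epsilon$ with probability at least $2/3$ on all these instances needs $\Omega(\epsilon^{-k})$ target updates.
2. For $H\ge H_0$, a method that achieves $\|\Phi(\theta-\theta^*_\eta)\|_\infty\le\epsilon_0$ with probability at least $2/3$ on all the $H$-conditioned ones needs $\Omega(H^k)$ target updates.

The proofs are in Appendices B.1 and D.1. When $\nu$ is not an integer, we may take $k=k_*$, and the bounds match.

*Table 1. Worst-case number of target updates when a solution of norm at most one exists.*

| Penalty | Residual $\epsilon$ | Distance $\epsilon_0$, $H$-conditioned |
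|---|---|---|
| $\eta>\gamma^2/4$ (RP-VI contracts) | $O(\log(1/\epsilon))$ | $O(1)$ |
| $\gamma^2/8<\eta<\gamma^2/4$ | $\Theta(\epsilon^{-1})$ | $\Theta(H)$ |
| $\gamma^2/12<\eta<\gamma^2/8$ | $\Theta(\epsilon^{-2})$ | $\Theta(H^2)$ |
| $\frac{\gamma^2}{4(k+1)}<\eta<\frac{\gamma^2}{4k}$ | $\Theta(\epsilon^{-k})$ | $\Theta(H^k)$ |

**Remark 5.3.** The hard instances share $\Phi$, $d$ and the rewards, and differ only in $P$. Alternatively, each can be built with $d$ stationary for a behavior policy. They then share $\Sigma$, and Theorem 5.2 holds for methods given $\Sigma$ in place of $(\Phi,d)$. Algorithm 1 is such a method.

### 5.2 i.i.d. and Markovian observation models

In the i.i.d. model, pairs are drawn from $d$ and we set $\tau=1$. In the Markovian model, they follow one trajectory of an irreducible chain, induced by a behavior policy, with stationary distribution $d$. In that case, $\tau\ge1$ is a known bound on all expected hitting and return times of pairs.

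**Theorem 5.4.** For every $\eta>0$, $0<\epsilon\le B$ and $p\in(0,1)$, Algorithm 1 has a model-free implementation that uses
$$N=O\!\left(\frac{\tau(B+R_{\max})^2}{\epsilon^2}\log\frac{2B}{\epsilon p}\right)$$
observations. With probability at least $1-p$, it returns $\theta$ with $\operatorname{res}(\theta)\le\epsilon$ or correctly reports that no solution has norm at most $B$. It performs one $h\times h$ eigendecomposition and $\tilde O\big((B/\epsilon)^{k_*}N\operatorname{poly}(h,|\mathcal A|)\big)$ other arithmetic operations.

The proof is in Appendix B.2. Decreasing $\eta$ therefore raises the exponent of $1/\epsilon$ in the computation, while the exponent in the sample size stays at two.

### 5.3 Stronger access to the model

Individual samples reveal more than $G$ does, and the full model reveals still more. Neither removes the growth of the exponent.

**Theorem 5.5.** Consider finding $\theta$ with $\operatorname{res}(\theta)\le\epsilon$, given that a solution of norm at most one exists.

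1. Suppose each target $\theta'$ reveals the entire vector $\mathcal T\Phi\theta'$. For every integer $1\le k<\nu$, success with probability $2/3$ requires $\Omega(\epsilon^{-k/2})$ targets as $\epsilon\to0$. The same holds for methods with unlimited i.i.d. observations that they see only through $(s,a)$ and $g(\cdot,\theta';o)$.
2. Fix a rational $\gamma$ and assume the exponential time hypothesis (ETH). Let the input consist of rational $\eta,\epsilon$ and the whole instance, with total bit length $n$. No algorithm solves the problem in time $f(\eta)(n/\epsilon)^{o(1/\eta)}$ for a computable $f$.

The proof is in Appendix D.2.

## 6 Hard instances

Fix an integer $1\le k<\nu$, and set
$$h=k+1,\qquad c=\frac{(1-k/\nu)\,\eta}{32h},\qquad\theta=(x,z)\in\mathbb R^k\times\mathbb R .$$
A **readout** is a function $u(\theta)=\max_{\psi\in A}\psi^\top\theta$, where $A$ is a finite subset of the $\ell_1$ unit ball containing $0$.

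**Lemma 6.1.** Let $W=\sum_lc_lu_l$ be a finite combination of readouts with $c_l\ne0$ and $\sum_l|c_l|\le c$. There is an instance satisfying Assumption 2.1, with rewards in $\{0,1\}$, for which
$$G(x,z)=\big(x^++W(x,z)e_1,\ c\big),\qquad\|\Phi v\|_\infty=\|v\|_\infty\ \text{ for all }v.\tag{4}$$
It has the following further properties.

- **(a)** The distribution $d$ is stationary for a behavior policy with an irreducible chain. The matrix $\Sigma$ depends only on $\gamma,\eta,k$.
- **(b)** Fix any finite collection of readouts containing the $u_l$. The instance can be built so that each $u_l$ is replaced in (4) by any member of the collection by redirecting the transitions of one state. At that state, $\mathcal T\Phi\theta$ equals $\gamma u_l(\theta)$. The redirection preserves $\Phi$, $d$ and the rewards, but may destroy stationarity.
- **(c)** Every pair with a nonzero feature has a deterministic transition.

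The proof is in Appendix C. Each coordinate of $x$ uses slightly more than $1/\nu$ of the sampling probability, which is why we need $k<\nu$. Taking $W=0$ gives a $k$-dimensional solution set, so the rank in Proposition 3.2 is optimal for non-integer $\nu$.

At any point where $W\ge0$, equation (4) gives
$$\operatorname{res}(x,z)=\max\{|z-c|,\ x_1^-+W(x,z),\ x_2^-,\dots,x_k^-\}.\tag{5}$$

**Example 6.2.** For $w\in[0,1]^k$ and $\omega\in(0,1]$, let
$$W_w(x,z)=\frac c8\Big[\min\{\|x-zw\|_\infty,\ \omega|z|\}+\big(\max_ix_i-z\big)^+\Big].$$
This equals $\frac c4(u_1+u_2-u_3+u_4)$ for the readouts
$$u_1=\tfrac12\|x-zw\|_\infty,\quad u_2=\tfrac12\omega|z|,\quad u_3=\max(u_1,u_2),\quad u_4=\tfrac12(\max_ix_i-z)^+ .$$
By (5), the unique solution is $\theta_w=(cw,c)$, and $\|\theta_w\|\le c\sqrt h\le1$. Outside a narrow cone around $\theta_w$, the map $G$ does not depend on $w$.

## 7 Conclusion

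Without a contraction assumption, the exponent in the number of target updates rises by one each time $\eta$ falls below a value $\gamma^2/(4k)$. It does not depend on the number of features.

Our bounds leave three gaps. At integer $\nu$, they place the exponent only between $\nu-1$ and $\nu$. Under stronger access, they determine its order but not its leading constant. Finally, the constants in the upper bound are at least exponential in $1/\eta$, so Algorithm 1 is not proposed as a practical method.

# Appendices

Appendix A proves the results of Section 3, and Appendix B proves the upper bounds. Appendix C constructs the instances, and Appendix D proves the lower bounds.

## A Geometry of the approximate solutions

### A.1 Proof of Lemma 3.1

Let $A=M^{-1}\Phi^\top D^{1/2}$. Then
$$G(y)-G(x)=\gamma AD^{1/2}P(V_y-V_x),\qquad AA^\top=\Sigma M^{-2}.$$
For $\lambda\ge0$, we have $\lambda/(\lambda+\eta)^2\le\min\{1/(4\eta),\lambda/\eta^2\}$. Hence $\gamma\|A\|\le\sqrt\nu$, and $\|A^\top v\|\le\delta\|v\|$ for $v\perp E$. Jensen's inequality and the nonexpansiveness of the maximum give
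$$\|P(V_y-V_x)\|_D\le\|V_y-V_x\|_q\le\|\Phi(y-x)\|_\infty\le\|y-x\| .$$
Both claims follow. ∎

### A.2 Proof of Proposition 3.2

Set
$$\sigma=1-\sqrt{\nu/(k_*+1)}>0,\qquad\delta=\min\{1,\ \sigma^2/(196\nu)\}.$$
Take a $\delta$-principal subspace $E$ of dimension $m_0\le(\eta\delta)^{-2}$.

**The partition.** For each $x$ and $s$, let $\psi_x(s)$ be the feature of an action that is greedy for $x$ at $s$. Define
$$\mu_x=\mathbb E_q[(\psi_x)_E],\qquad C_x=\mathbb E_q[(\psi_x)_E(\psi_x)_E^\top].$$
The pairs $(\mu_x,C_x)$ lie in a space of dimension at most $m_0+m_0^2$, inside the unit ball of the norm $\max\{\|\mu\|,\|C\|\}$. Partition this ball into at most $(1+4/\delta)^{m_0+m_0^2}$ cells of diameter at most $\delta$. The classes are the nonempty preimages of the cells.

In each class, choose a point $x_0$. Let $L$ project onto the $\min\{k_*,m_0\}$ leading eigenvectors of $C_{x_0}$ in $E$. This matrix is positive semidefinite with trace at most one, so its remaining eigenvalues are at most $1/(k_*+1)$. Thus, for every $x$ in the class and every $v$,
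$$v^\top C_xv\le\|Lv\|^2+\Big(\frac1{k_*+1}+\delta\Big)\|v\|^2.\tag{6}$$

**Reduction to $E$.** Let $x,y$ lie in one class, and put $v=y-x$ and $f=\|F(y)-F(x)\|$. If $f\ge\delta\|v\|$, then (3) holds for any $C_0\ge1/\delta$. Otherwise, (2) gives
$$\|v_\perp\|\le f+\delta\|v\|\le2\delta\|v\|.\tag{7}$$

**Linearization of the maximum.** Define
$$b(s)=V_y(s)-V_x(s)-\psi_x(s)^\top v=(\psi_y(s)-\psi_x(s))^\top y .$$
Greediness gives $b\ge0$ and $(\psi_y-\psi_x)^\top x\le0$. Therefore
$$0\le b\le(\psi_y-\psi_x)^\top v\le2\|v\| .$$
Taking expectations and using (7),
$$\mathbb E_q b\le(\mu_y-\mu_x)^\top v_E+2\|v_\perp\|\le5\delta\|v\| .$$
It follows that $\|b\|_q^2\le2\|v\|\,\mathbb E_qb\le10\delta\|v\|^2$.

**Conclusion.** Combining this with (6) and (7),
$$\|V_y-V_x\|_q\le\sqrt{v^\top C_xv}+\|v_\perp\|+\|b\|_q\le\|Lv\|+\Big(\frac1{\sqrt{k_*+1}}+7\sqrt\delta\Big)\|v\| .$$
Since $7\sqrt{\nu\delta}\le\sigma/2$, inequality (1) yields
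$$\|v\|\le f+\|G(y)-G(x)\|\le f+\sqrt\nu\,\|Lv\|+(1-\sigma/2)\|v\| .$$
This proves (3) with $C_0=\max\{1/\delta,\ 2(1+\sqrt\nu)/\sigma\}$. ∎

### A.3 Proof of Corollary 3.3

For each class, cover the image of the ball under $L$ by at most $(1+2\bar\rho/\rho)^{k_*}$ balls of radius $\rho$. Take two points of the class with $\|F\|\le\rho$ whose images lie in the same small ball. By (3), their distance is at most $4C_0\rho$. ∎

## B Analysis of Algorithm 1

### B.1 Proof of Theorem 5.1

**Correctness.** Every target kept at level $j$ satisfies $\|F(\theta)\|\le\chi\rho_j$. Any returned target therefore has residual at most $\epsilon$.

Let $\theta^*$ be a solution with $\|\theta^*\|\le B$. We show by induction that each level has a node whose cube contains $\theta^*_E$ and whose target satisfies $\|\theta-\theta^*\|\le\rho_j$. This holds at level $0$.

Such a node is kept, because $\|\theta\|\le B+\rho_j$ and (1) gives $\|F(\theta)\|\le(1+\sqrt\nu)\rho_j$. Consider a child whose cube contains $\theta^*_E$. Its error in $E$ is at most $\sqrt m\,B2^{-j-1}\le\rho_j/4$. By (2), its error in $E^\perp$ is
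$$\|(\hat G(\theta)-G(\theta^*))_\perp\|\le\rho_j/8+\rho_j/8 .$$
The total is at most $\rho_j/2=\rho_{j+1}$, which completes the induction. Hence a report of nonexistence is always correct.

**Number of nodes.** The kept targets of level $j$ lie in a ball of radius $2\rho_0$. By Corollary 3.3, they are covered by $O(2^{jk_*})$ sets of diameter at most $4C_0\chi\rho_j$.

Their components in $E$ are distinct points of a grid with spacing $\rho_j/\sqrt{m+1}$. Each covering set therefore contains at most $(1+4C_0\chi\sqrt{m+1})^m=O(1)$ of them. Each kept node has $2^m=O(1)$ children, so level $j$ has $O(2^{jk_*})$ nodes.

Everything so far also holds for $k_*=0$. For $k_*\ge1$, summing over $j\le J$ and using $2^J=O(B/\epsilon)$ proves part 1.

**Conditioned instances.** By (1),
$$\|\theta-\theta^*_\eta\|\le\|F(\theta)\|+\sqrt\nu\,\|\Phi(\theta-\theta^*_\eta)\|_\infty\le(1+\sqrt\nu H)\|F(\theta)\| .$$
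The kept targets of level $j$ thus also lie in a ball of radius $(1+\sqrt\nu H)\chi\rho_j$. The same count now gives $O(\min\{2^j,H\}^{k_*})$ nodes at level $j$.

With tolerance $\epsilon/H$, we have $J=\log_2(HB/\epsilon)+O(1)$. The levels with $2^j\le H$ contribute $O(H^{k_*})$ nodes in total. Each of the other $O(\log(2B/\epsilon))$ levels contributes $O(H^{k_*})$. The error bound follows from the definition of $H$. ∎

### B.2 Proof of Theorem 5.4

**A variance bound.** Let $f(o)$ be vector-valued, with stationary mean zero and $\|f\|\le b$. We claim that $K$ consecutive observations satisfy, conditionally on the past,
$$\mathbb E\Big\|\frac1K\sum_{i=1}^Kf(o_i)\Big\|^2\le\frac{5\tau b^2}K.\tag{8}$$
This is immediate in the i.i.d. model. In the Markovian model, we use Poisson's equation, as Yang et al. do.

Let $X_i$ be the chain of pairs, $P_\beta$ its transition matrix, and $\bar f(X)=\mathbb E[f(o)\mid X]$. Let $T\ge1$ be the first positive time at which the chain visits a fixed pair, and put
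$$u(X)=\mathbb E_X\sum_{i=0}^{T-1}\bar f(X_i).$$
Then $\|u\|\le\tau b$. By the cycle formula for the stationary distribution, $u$ vanishes at the fixed pair. Conditioning on the first step gives $u-P_\beta u=\bar f$. Consequently,
$$\mathbb E\Big[\sum_{l=i+1}^Kf(o_l)\,\Big|\,o_1,\dots,o_i,X_{i+1}\Big]=(u-P_\beta^{K-i}u)(X_{i+1})$$
has norm at most $2\tau b$. Expanding the square gives $\mathbb E\|\sum_if(o_i)\|^2\le Kb^2(1+4\tau)$, which proves (8).

**Amplification.** Suppose that an estimate from one block of observations has error at most $\rho/3$ with conditional probability at least $3/4$. Compute it on $\ell$ consecutive blocks. By the Azuma–Hoeffding inequality, more than half of the estimates have this accuracy, except with probability $e^{-\ell/8}$. On that event, some estimate lies within $2\rho/3$ of more than half of the estimates, and any such estimate has error at most $\rho$. We select one.

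**The subspace.** Apply this procedure to $\phi\phi^\top-\Sigma$ in the Frobenius norm. With $O(\tau\log(2/p))$ observations, it gives an empirical second-moment matrix $\hat\Sigma$ satisfying $\|\hat\Sigma-\Sigma\|\le\eta^2/128$, except with probability $p/2$. The eigenvectors of $\hat\Sigma$ with eigenvalues above $\eta^2/128$ then span a $\frac18$-principal subspace. Its dimension is at most $128/\eta^2$, because $\operatorname{tr}\hat\Sigma\le1$.

**The inner problems.** The tests in Algorithm 1 ensure that every target $\theta$ has norm $O(B)$. Hence $g(G(\theta),\theta;\cdot)$ has norm $O(B+R_{\max})$, and its stationary mean is zero.

Estimate $G(\theta)$ by the zero of $v\mapsto\frac1K\sum_ig(v,\theta;o_i)$. This map is affine, with symmetric linear part at least $\eta I$. The estimation error is therefore at most
$$\eta^{-1}\Big\|\frac1K\sum_ig(G(\theta),\theta;o_i)\Big\| .$$
By (8), Markov's inequality and amplification, $\ell$ blocks of length $K_j=O(\tau(B+R_{\max})^2/\rho_j^2)$ give accuracy $\rho_j/8$, except with probability $e^{-\ell/8}$.

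All targets of level $j$ are determined before these blocks are drawn, so they can share them. As long as all earlier estimates are accurate, the node bounds of Appendix B.1 hold. We abort if a bound is exceeded or a selection fails. A union bound shows that $\ell=O(\log(2B/(\epsilon p)))$ makes the total failure probability at most $p$.

Since $\rho_J>\epsilon/(2\chi)$, summing $\ell K_j$ gives the stated $N$. Each observation is processed for $O((B/\epsilon)^{k_*})$ targets, which gives the operation count. ∎

## C Proof of Lemma 6.1

Put $\xi=1-k/\nu$, $\zeta=8c=\xi\eta/(4h)$ and $\eta'=\eta+\zeta$. Since $\nu>1$, we have $\eta<\gamma^2/4$ and $\eta'\le2\eta<\gamma/2$. We call $d(s,a)$ the mass of a pair.

**States.** Unless stated otherwise, an action has reward zero and leads to the hub.

- The *hub* has one action, with feature $0$. Its value is zero. Its transitions are specified below.
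- For each $i\le k$, a *loop state* has actions with features $\frac\gamma2e_i$, $e_i$ and $0$. Its value is $x_i^+$. The first action is a self-loop with mass $4\eta'/\gamma^2$.
- For each readout $u$ in the collection, a *readout state* has one action for each vector defining $u$. Its value is $u(\theta)$.
- For each $l$, a *driver state* has one action, with feature $\operatorname{sign}(c_l)e_1$ and mass $2\eta'|c_l|/\gamma$. It leads to the readout state of $u_l$.
- A *reward state* has one action, with feature $e_h$, reward one and mass $\eta'c$.
- A *balancing state* has actions with features $e_i$ for $i\le h$, and $(e_i\pm e_j)/2$ for $i<j\le h$.

Duplicating actions and splitting their masses makes all action sets the same size. Every feature has $\ell_1$ norm at most one, and every $e_i$ occurs. Hence $\Phi$ has full column rank and $\|\Phi v\|_\infty=\|v\|_\infty$.

**Masses.** The drivers have total mass at most $c$, and so does the reward state. Distribute mass $\zeta/4$ equally over the non-hub pairs that have none yet. Then add to the zero-feature action of each readout state the total mass of the drivers leading to that state.

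Let $\Delta$ be the contribution to $\Sigma$ of all pairs so far, other than the $k$ self-loops. Then $\sum_{i,j}|\Delta_{ij}|\le2c+\zeta/4=\zeta/2$.

For each $i<j$ with $\Delta_{ij}\ne0$, add mass $4|\Delta_{ij}|$ to the balancing action with feature $(e_i-\operatorname{sign}(\Delta_{ij})e_j)/2$. This costs at most $\zeta$ in total and cancels all off-diagonal entries. The $i$th diagonal entry becomes $\sum_j|\Delta_{ij}|\le\zeta/2$. Raise it to $\zeta$ by adding mass to the balancing action $e_i$.

Apart from the hub and the self-loops, the total mass is now at most $(h+2)\zeta\le2h\zeta\le\xi/8$. The self-loops have total mass
$$4k\eta'/\gamma^2=(1-\xi)(1+\zeta/\eta)\le1-7\xi/8 .$$
Give the remaining mass, which is at least $3\xi/4$, to the hub.

**The map $G$.** We have $\Sigma=\zeta I+\eta'\sum_{i\le k}e_ie_i^\top$, so $M=\operatorname{diag}(2\eta',\dots,2\eta',\eta')$. Only the self-loops, the drivers and the reward state contribute to $\Phi^\top D\,\mathcal T\Phi\theta$. They give
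$$\Phi^\top D\,\mathcal T\Phi\theta=\big(2\eta'x^++2\eta'W(\theta)e_1,\ \eta'c\big).$$
This proves (4).

**Stationarity.** Define the deficit of a non-hub state as its mass minus the mass of the non-hub pairs leading to it. Every deficit is positive, and their sum is at most $\xi/8$. Let the hub move to each state with probability equal to that state's deficit divided by the hub's mass, and stay put otherwise.

The inflow to every non-hub state now equals its mass. The same then holds for the hub. Thus $d$ is stationary for the policy $\beta(a\mid s)\propto d(s,a)$. Every pair communicates with the hub, which proves (a).

Redirecting the drivers, with everything else fixed, proves (b). Only the hub has random transitions, which proves (c). ∎

## D Lower bounds

We use the following standard argument twice. Suppose that the instances in a finite family, indexed by $w$, give the method the same initial information. Suppose also that there are disjoint sets $U_w$ such that instance $w$ answers every query outside $U_w$ according to one common reference rule.

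Fix the random seed, and run the method against the reference rule. Call its output $\theta^0$. Its $t$ queries meet at most $t$ of the sets. Therefore:

> **(★)** For all but $t$ indices $w$, the method outputs $\theta^0$ on instance $w$. For all but $t+1$ indices, its output on instance $w$ lies outside $U_w$.

### D.1 Proof of Theorem 5.2

Use Example 6.2 with $w\in\{1/n,\dots,1\}^k$ and $\omega=1/(3n)$, where $n\ge8$. By Lemma 6.1(b), these $n^k$ instances can share $\Phi$, $d$ and the rewards. For Remark 5.3, use Lemma 6.1(a) instead.

The cones $U_w=\{\|x-zw\|_\infty<\omega|z|\}$ are disjoint. Outside $U_w$, the minimum in $W_w$ equals $\omega|z|$. Hence (★) applies.

**Conditioning.** Write $\lambda=c/8$ and $\rho=\operatorname{res}(\theta)$. By (5),
$$|z-c|\le\rho,\qquad-\rho\le x_i\le z+\rho/\lambda,\qquad\min\{\|x-zw\|_\infty,\ \omega|z|\}\le\rho/\lambda .$$

If $\rho<\lambda\omega c/2$, then $z>c/2$ and $\omega z>\rho/\lambda$. It follows that $\|x-zw\|_\infty\le\rho/\lambda$. Thus $\theta\in U_w$ and $\|\theta-\theta_w\|_\infty\le2\rho/\lambda$.

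If $\rho\ge\lambda\omega c/2$, then
$$\|\theta-\theta_w\|_\infty\le c+\rho+\rho/\lambda\le4\rho/(\lambda\omega).$$

So every instance is $(96n/c)$-conditioned, and its residual outside $U_w$ is at least $c^2/(48n)$.

**Part 1.** Take the largest $n$ with $c^2/(48n)>\epsilon$. Then $n\ge8$ and $n=\Omega(1/\epsilon)$, provided $\epsilon_0$ is small enough. By (★), the success probability for a uniformly random $w$ is at most $(t+1)/n^k$. Hence $t\ge\frac23n^k-1$.

**Part 2.** Take $n=\lfloor cH/96\rfloor$, with $H_0\ge768/c$ and $\epsilon_0\le c/10$. A fixed vector is within sup-norm distance $\epsilon_0$ of $\theta_w$ for at most $n/5+1\le n/3$ values of $w_1$. By (★), the success probability for a uniformly random $w$ is at most $1/3+t/n^k$. Hence $t\ge n^k/3$. ∎

### D.2 Proof of Theorem 5.5

For a nonempty finite set $\Lambda\subseteq[0,1]^k$, define the readout
$$u_\Lambda=\max\Big\{0,\ \max_{w\in\Lambda}\ell_w\Big\},\qquad\ell_w(x,z)=\frac{2w^\top x+(2k-\|w\|^2)z}{4k}.$$
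Suppose $z>0$ and all coordinates of $y=x/z$ are at least $-1/2$. Then every $\ell_w$ is nonnegative, and completing the square gives
$$u_\Lambda-u_{\Lambda'}=\frac z{4k}\big(\operatorname{dist}(y,\Lambda')^2-\operatorname{dist}(y,\Lambda)^2\big).\tag{9}$$

**Part 1.** Let $\Lambda=\{0,1/n,\dots,1\}^k$. For $w\in\Lambda$, use Lemma 6.1(b) with
$$W=\frac c3\Big(\frac{z^+}{4kn^2}-u_\Lambda+u_{\Lambda\setminus\{w\}}\Big).$$
By (9), $W$ vanishes at $(cw,c)$, so this point is a solution of norm at most one.

Let $U_w=\{u_{\Lambda\setminus\{w\}}<u_\Lambda\}$. These sets are disjoint, because on $U_w$ the function $\ell_w$ is strictly larger than all the others. The instances differ only in the destination of one driver. Outside $U_w$, the entire vector $\mathcal T\Phi\theta$ is the same as if that driver led to $u_\Lambda$. Hence (★) applies.

Outside $U_w$, we have $W=cz^+/(12kn^2)$, so (5) gives $\operatorname{res}\ge c^2/(24kn^2)$. Choose the largest $n$ for which this exceeds $\epsilon$. Then
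$$t+1\ge\tfrac23(n+1)^k=\Omega(\epsilon^{-k/2}).$$

By Lemma 6.1(c), $g(\cdot,\theta';o)$ is determined by $(s,a)$ and $\mathcal T\Phi\theta'$. A method that uses these gradients can therefore be simulated with one query per distinct target.

**Part 2.** We use the following theorem of Chen et al. (2006). Under ETH, no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $f(k)N^{o(k)}$ for a computable $f$.

Let $k\ge2$, and take a simple graph with at least one edge. Identify its vertices with $1/N,\dots,1$. Set $\eta=\gamma^2/(8k)$, so that $\nu=2k$.

For $i<j$, let $\Lambda_{ij}$ consist of the vectors whose coordinates $i$ and $j$ lie in $\{0,\frac1{2N},\dots,1\}$ and whose other coordinates are zero. Let $\Lambda'_{ij}\subseteq\Lambda_{ij}$ consist of those whose coordinates $i$ and $j$ are adjacent vertices. Apply Lemma 6.1 with
$$W=\frac c{k^2}\sum_{i<j}\big(u_{\Lambda_{ij}}-u_{\Lambda'_{ij}}\big)\ge0,\qquad\text{and set}\quad\epsilon=\frac{c^2}{32k^3N^2}.$$
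The construction in Appendix C is rational and takes time polynomial in $k$ and $N$. The number $1/\epsilon$ is also polynomial in $k$ and $N$.

If $w$ lists the vertices of a $k$-clique, then (9) shows that $(cw,c)$ is a solution of norm at most one.

Conversely, suppose $\operatorname{res}(x,z)\le\epsilon$. Since $\epsilon\le c/4$, equation (5) gives $z\ge3c/4$ and $y_i\ge-1/3$, so (9) applies. Round each $y_i$ to a nearest vertex $w_i$.

Suppose that $w_i$ and $w_j$ are equal or nonadjacent for some $i<j$. Let $w'$ be a point of $\Lambda'_{ij}$ nearest to $y$. It differs from $w$ in coordinate $i$ or $j$, say $i$. Since $|y_i-w_i|\le|y_i-w'_i|$, the number $y_i$ lies at least $1/(2N)$ from $w'_i$, on the side of $w_i$.

Moving $w'_i$ by $1/(2N)$ toward $w_i$ keeps $w'$ in $\Lambda_{ij}$ and lowers its squared distance to $y$ by at least $1/(4N^2)$. By (5) and (9),
$$\operatorname{res}(x,z)\ge W(x,z)\ge\frac{3c^2}{64k^3N^2}>\epsilon ,$$
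a contradiction. Every point with residual at most $\epsilon$ therefore rounds to a $k$-clique.

Run the supposed algorithm for its stated time bound, round its output, and check whether the result is a clique. This decides $k$-clique in time $f'(k)N^{o(k)}$ for a computable $f'$, contradicting ETH. ∎
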